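# Safe Optimal-Time Trajectory Planning for a Point Mass with $L_\infty$ Bounds in Time Nearly $(1/\epsilon)^{2d}$

Claude

*Autonomous unpublished manuscript*

**Abstract:** A point mass with $L_\infty$ bounds on velocity and acceleration must cross a bounded polyhedral workspace of fixed dimension $d$ as fast as possible, keeping a positive, speed-dependent safety margin. Donald and Xavier gave an approximation algorithm whose cost grows as $(1/\epsilon)^{6d}$. They later lowered the exponent to $3d$, which to our knowledge has remained the best bound. We lower it to $2d$, up to logarithmic factors. For a fixed robot, margin and workspace size, our algorithm takes $O(n\epsilon^{-d}+\epsilon^{-2d}\log^{d+1}\frac1\epsilon)$ operations on obstacles of complexity $n$. Its trajectory is no slower than the optimal safe one, keeps a $(1-\epsilon)$ fraction of the margin, and meets the start and goal states to within $O(\epsilon)$. We also show that for $d\ge4$, under the Strong Exponential Time Hypothesis, no algorithm with polynomial dependence on the kinodynamic bounds has exponent below $2d-6$.

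## 1 Introduction

In *kinodynamic planning*, a robot has to avoid obstacles while obeying limits on its velocity and acceleration. The first approximation algorithms for the minimum-time version [DXCR, DX1] apply extremal accelerations for a fixed time step $\tau$ and search the lattice of states that results. This lattice has spacing about $\tau$ in velocity and $\tau^2$ in position, so it has about $\tau^{-3d}$ points. The analysis of [DX1] takes $\tau\approx\epsilon^2$. That of [DX2] permits $\tau\approx\epsilon$.

Even then, positions are resolved to $\epsilon^2$, although the answer is wanted only to accuracy $\epsilon$. A coarser grid seems unusable, since an error of $\epsilon$ at each of $1/\epsilon$ steps adds up to a constant. This raises two questions.

**Questions**

- Can one plan in time nearly proportional to $\epsilon^{-2d}$, the number of $\epsilon$-sized cells in phase space?
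- Can one do much better than that?

For a point mass with $L_\infty$ bounds and a positive margin, we answer the first question affirmatively. The exponent falls from 6 to 4 in the plane and from 9 to 6 in space. We give a conditional negative answer to the second in high dimensions, for algorithms with polynomial dependence on the kinodynamic bounds.

## 2 Kinodynamic Motion Planning

The dimension $d\ge2$ is fixed, and $|\cdot|$ is the $L_\infty$-norm. The obstacle set $\mathcal E\subset\mathbb R^d$ is closed and contains the complement of an open axis-parallel cube of side $l$, the *workspace*. Let $D(x)$ be the $L_\infty$ distance from $x$ to $\mathcal E$.

We assume that $D$ can be evaluated in $O(n)$ operations. This holds for polygons and triangulated polyhedra of complexity $n$ when $d=2,3$. It also holds for unions of convex polyhedra given by $n$ inequalities in all, since linear programs in fixed dimension are solvable in linear time [Meg].

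A *trajectory* is a path $p$ with Lipschitz derivative such that $|\dot p|\le v_{max}$ and, almost everywhere, $|\ddot p|\le a_{max}$. Given $c_0>0$ and $c_1\ge0$, it is *$(c_0,c_1)$-safe* if
$$D(p(t))\ge c_0+c_1|\dot p(t)|\quad\text{for all }t .$$
A *safe solution* is a $(c_0,c_1)$-safe trajectory from the start state $(s,\dot s)$ to the goal state $(g,\dot g)$. We assume $c_0\le l/2$, as otherwise none exists. We summarize the kinodynamic bounds by
$$\kappa=\max\Big\{2,\ \frac{a_{max}l}{v_{max}^2},\ \frac{a_{max}c_1}{v_{max}},\ \frac{v_{max}^2}{a_{max}c_0}\Big\}.$$
Running times count arithmetic operations on rationals of polynomial length.

### 2.1 Statement of Results

For $0<\epsilon\le\frac12$, our algorithm runs in time
$$\kappa^{O(d)}\Big(n\,\epsilon^{-d}+\epsilon^{-2d}\log^{d+1}\tfrac1\epsilon\Big).\tag{1}$$
Whenever a safe solution of duration $T$ exists, it finds a $((1-\epsilon)c_0,c_1)$-safe trajectory of duration at most $T$ whose end states are $O(\epsilon)$-close to the start and goal (Theorem 1). For fixed $\kappa$, and omitting logarithms, the comparison is as follows.

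| | Running time | Duration |
|---|---|---|
| [DX1] | $n^2\epsilon^{-6d}$ | $(1+\epsilon)T$ |
| [DX2] | $n\,\epsilon^{-3d}$ | $T$ |
| Theorem 1 | $n\,\epsilon^{-d}+\epsilon^{-2d}$ | $T$ |

All three algorithms relax the margin and the end states. All three are pseudo-polynomial in the kinodynamic bounds, and we do not claim to improve that dependence.

Theorem 2 shows that, for $d\ge4$ and any $\gamma>0$, time $\kappa^{O(1)}\epsilon^{-(2d-6-\gamma)}$ on instances with $n\le1/\epsilon$ would refute the Strong Exponential Time Hypothesis (SETH). Under that hypothesis, the coefficient 2 of $d$ in (1) is optimal. The lower bound says nothing for $d=2,3$.

### 2.2 Review of Previous Work

The problem, the bang lattice, and the method of proof by a tracking lemma come from [DXCR, DX1]. The closest result is the $O(n\epsilon^{-3d})$ algorithm of [DX2]. Euclidean dynamics bounds are treated in [DX3, RT]. Reif and Wang [RW] used a discretization that is coarser far from obstacles to reduce the exponent of [DX3] from $6d-1$ to roughly $4d-2$. Our cells also grow with the clearance. Canny, Rege and Reif [CRR] gave an exact planar algorithm, without a polynomial time bound.

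Pruning a forward search to one state per cell is an established idea, used for example by Barraquand and Latombe [BL]. The planners of [LLB, PF, MF] prune in this spirit and have asymptotic guarantees for general systems. Our contribution is a shape and size of cell for which pruning errors provably do not accumulate.

We also use some standard tools: the parabolic phase curves of the double integrator, delta modulation, Whitney-type partitions, and a version for cubes of Kneser's estimate for parallel sets [K]. We prove what we need of each. The lower bound follows Canny and Reif [CR] in encoding truth assignments as paths and filtering them with obstacles.

## 3 Description of the Approach

Except in the lower bound, we choose units so that $a_{max}=v_{max}=1$.

### 3.1 The Basic Idea

A *bang* $\sigma\in\{-1,1\}^d$ takes the state $(x,v)$ to
$$(x+\tau v+\tfrac12\tau^2\sigma,\ v+\tau\sigma).$$
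It preserves each of the quantities
$$I_i=x_i-\tfrac12\sigma_iv_i^2 .$$
We search breadth-first and keep one state per cell, but we define the cells by rounding $I_i$ instead of $x_i$. While $\sigma_i$ stays the same, replacing states by their representatives cannot move $I_i$ out of its cell. An error is therefore incurred once per *switch* of the control, rather than once per step.

Switches also provide the means to repair errors. A control that switches substantially can be reordered so as to move the final position in either direction. One that does not can be imitated with very few switches.

This repair requires some freedom in velocity, which a coordinate moving at nearly the largest safe speed lacks. We use finer cells for such coordinates. They are rare enough to cost only logarithmic factors.

### 3.2 The Algorithm

Put
$$\lambda=\frac{\epsilon c_0}{1+l+c_1},$$
so that $\epsilon/(3\kappa^2)\le\lambda\le\epsilon/2$. Let $\tau$ be the largest power of two that is at most $2^{-20}\lambda$. Define the *margin* of a state, and the *room* of its $i$th coordinate, by
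$$\mu(x,v)=\min\Big\{1-|v|,\ \frac{D(x)-(1-\epsilon)c_0-c_1|v|}{1+c_1}\Big\},\qquad r_i(x,v)=\mu(x,v)+|v|-|v_i| .$$
Then $\mu=\min_ir_i$, each $r_i\le1$, and
$$|\mu(x,v)-\mu(x',v')|\le\max\big\{|x-x'|,\ \big||v|-|v'|\big|\big\}.\tag{2}$$

The algorithm first tabulates $D$ at the points of $\tau\mathbb Z^d$ in the workspace. (It vanishes at the others.) Let $\tilde D(x)$ be the value at a grid point nearest to $x$, and define $\tilde\mu$ and $\tilde r_i$ using $\tilde D$. These are within $\tau/2$ of the exact values.

A state is *accepted* if $\tilde\mu\ge2\tau$. For an accepted state, let $h_i\in[2\tau,1]$ be the largest power of two that is at most $\tilde r_i$. The *cell* of this state under the bang $\sigma$ is the tuple
$$\Big(v,\ \sigma,\ (h_i)_{i\le d},\ \big(\lfloor I_i/(\tau h_i)\rfloor\big)_{i\le d}\Big).$$

Place $z_0=(s,(1-\lambda)\dot s)$ in a first-in first-out queue, and repeat the following.

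1. Remove the first state $(x,v)$. If it is not accepted, discard it and go on to the next.
2. If $|x-g|\le\epsilon c_0$ and $|v-\dot g|\le\epsilon$, return the sequence of bangs that led to it.
3. For each $\sigma$ whose cell is unmarked, mark that cell, and enqueue the successor of $(x,v)$ under $\sigma$ with a pointer to its parent.

If the queue empties, report failure. Marked cells are stored in a balanced tree. States are never rounded, so every branch of the search is an exact motion.

## 4 Outline of the Proof

We must show that pruning spares some fast trajectory, and that there are few cells. The lemmas stated here are proved in Appendix A.

### 4.1 Space Scaling

We obtain slack by shrinking a solution toward its start. This costs no time.

**The Scaling Lemma:** *Let $p$ be a safe solution and $q(t)=s+(1-\lambda)(p(t)-s)$. Then $|q-p|\le\lambda l$, $|\dot q-\dot p|\le\lambda$, $|\ddot q|\le1-\lambda$ and $\mu(q,\dot q)\ge\lambda$.*

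### 4.2 Tracking Against an Adversary

We model the effect of pruning on one coordinate as a game. At step $k$, a *pilot* who has seen all earlier moves picks $\sigma_k=\pm1$. An adversary then picks a real *shift* $\xi_k$, and
$$x_{k+1}=x_k+\xi_k+\tau v_k+\tfrac12\sigma_k\tau^2,\qquad v_{k+1}=v_k+\sigma_k\tau .$$
A *run* is any set of consecutive steps with the same sign. A *leg* is a maximal run. The adversary has *allowances* $w_k$ if every run $R$ must satisfy
$$\Big|\sum_{k\in R}\xi_k\Big|\le\max_{k\in R}w_k.\tag{3}$$

The next lemma is the main step. Its bounds do not depend on the length of the word or on how often it switches.

**The Reordering Lemma:** *Suppose all allowances are at most $\delta$, where $\delta\ge\tau^2$. Let $u$ be any finite word of signs, and consider the motion that $u$ produces from the pilot's initial state without shifts. The pilot can stay within $80\delta$ of this motion in position and within $10\sqrt\delta$ in velocity at every step, and can finish with exactly its velocity.*

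A slow feedback extends this to continuous motions and varying allowances.

**The Tracking Lemma:** *Let $q:[0,K\tau]\to\mathbb R$ have a $(1-\lambda)$-Lipschitz derivative, and let $r:[0,K\tau]\to[\lambda,1]$ be 3-Lipschitz. Let the allowances be $w_k=\frac54\tau\,r(k\tau)$. Starting from $(q(0),\dot q(0))$, the pilot can ensure that*
$$|x_k-q(k\tau)|\le\lambda/16,\qquad|v_k-\dot q(k\tau)|\le r(k\tau)/16\qquad(0\le k\le K),$$
*and that $|v_K-\dot q(K\tau)|\le\lambda/16$.*

### 4.3 Tubes in Phase Space: The Case With Obstacles

These tolerances define a tube whose width in each velocity coordinate is proportional to that coordinate's room. In the tube, states are accepted and their cells are small enough.

**The Safe Tube Lemma:** *Suppose $\mu(x',v')\ge\lambda$, $|x-x'|\le\lambda/16$, and $|v_i-v'_i|\le r_i(x',v')/16$ for all $i$. Then $(x,v)$ is accepted, and $\tilde r_i(x,v)\le\frac54r_i(x',v')$ for all $i$.*

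### 4.4 Bounding the Number of Cells

Halving $h_i$ doubles the density of cells, but it also roughly halves the set of states to which they apply.

**The Counting Lemma:** *The number of cells that can be marked is*
$$G=O\Big(\big(1+\tfrac{1+c_1}{c_0}\big)\,l^d\,\tau^{-2d}\log^d\tfrac1\tau\Big).$$

Together the lemmas give the main result, which we state in the original units.

**Theorem 1:** *Fix $d$. For every instance as in Section 2 and every $0<\epsilon\le\frac12$, the algorithm halts within the time (1). Moreover:*

*(a) Any trajectory it returns obeys the dynamics bounds and is $((1-\epsilon)c_0,c_1)$-safe. It starts at $s$ and ends within $\epsilon c_0$ of $g$. Its initial and final velocities are within $\epsilon v_{max}$ of $\dot s$ and $\dot g$.*

*(b) If a safe solution of duration $T$ exists, the algorithm returns a trajectory of duration at most $T$.*

## 5 A Conditional Lower Bound

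SETH [IP] asserts that for every $\gamma>0$ there is a $k$ such that $k$-SAT on $\nu$ variables cannot be decided in time $O(2^{(1-\gamma)\nu})$.

Take $c_1=0$. Call a trajectory *relaxed* if it is $((1-\epsilon)c_0,0)$-safe and its end positions are within $\epsilon c_0$ of $s$ and $g$. An *approximation algorithm* returns only relaxed trajectories, and returns one of duration at most $(1+\epsilon)T$ whenever a safe solution of duration $T$ exists. This asks for less than Theorem 1 provides.

**Theorem 2:** *Assume SETH, and fix $d\ge4$ and $\gamma>0$. No deterministic approximation algorithm runs in time $\kappa^{O(1)}\epsilon^{-(2d-6-\gamma)}$ on all instances with $c_1=0$ whose obstacles are convex polyhedra given by at most $1/\epsilon$ inequalities in all.*

The reduction forces $d-3$ coordinates to accelerate fully for a long time. Each then carries two freely chosen numbers, a position and a velocity, of nearly $\log_2(1/\epsilon)$ bits apiece. Obstacles read off these bits through the Chinese remainder theorem.

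## 6 Conclusions

For a point mass with $L_\infty$ bounds and a positive margin, changing the test for whether a state has been visited reduces the exponent of lattice search from $3d$ to $2d$. The algorithm has not been implemented, and its constants are far from optimized. Several questions remain.

1. What is the true exponent for $d=2,3$? Can the gap between $2d-6$ and $2d$ be closed?
2. Can the logarithmic factors be removed?
3. Is exponent $2d$ attainable for Euclidean bounds or for manipulators? Our pilots control the coordinates independently, so the proof does not cover these cases.

## A Proofs

### A.1 Details and Lemmas

**Proof of the Scaling Lemma.** Both $p(t)$ and $s$ lie in the workspace, so $|q-p|\le\lambda l$. The bounds on the derivatives are immediate, as is $1-|\dot q|\ge\lambda$. Finally, $D(q)\ge c_0+c_1|\dot q|-\lambda l$, so
$$D(q)-(1-\epsilon)c_0-c_1|\dot q|\ge\epsilon c_0-\lambda l=\lambda(1+c_1).\qquad\square$$

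**Proof of the Reordering Lemma.** Measure time and velocity in units of $\tau$, and position in units of $\tau^2$. The allowances are then at most $M=\lceil\delta/\tau^2\rceil\le2\delta/\tau^2$.

*Rearrangements.* Suppose $u'$ is a rearrangement of a word $u$, and both are played from the same state. Let $\rho(u,u')$ be the integral of the absolute difference of their velocities. Their positions never differ by more than $\rho$. The velocity difference is 2-Lipschitz and vanishes at both ends, so it never exceeds $\sqrt{2\rho}$.

Let $A(u)$ count the pairs of letters, not necessarily adjacent, in which a $-$ precedes a $+$. Let $B(u)$ count those in which a $+$ precedes a $-$. Replacing an adjacent $-+$ by $+-$ raises the velocity graph by a tent of area 2. It therefore increases the displacement by 2, while lowering $A$ and raising $B$ by one. After $A(u)$ such swaps, or $B(u)$ reverse swaps, the word is *sorted*: it has at most two legs.

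For $0\le j\le A(u)$, let $u[j]$ be obtained by swapping the leftmost adjacent $-+$, $j$ times in succession. This is insertion sort. After any swap, the word consists of $+^a\,{-}^b\,{+}\,{-}^c$, for some $a,b,c\ge0$, followed by a suffix of $u$. Define $u[j]$ symmetrically for $-B(u)\le j<0$. In both cases:

- the displacement of $u[j]$ is that of $u$ plus $2j$;
- $\rho(u,u[j])=2|j|$;
- $u[j]$ has at most four more legs than $u$.

*Blocks.* Put $H=4M$. From the given word, repeatedly cut off the shortest prefix $\beta$ with $\min(A(\beta),B(\beta))\ge H$. Call these prefixes *blocks*. What is left at the end has $\min(A,B)<H$.

We maintain the following invariant. At the start of each block, the pilot has the correct velocity and a position error $e$ with $|e|\le8M$. Initially $e=0$.

Let $\beta$ be the next block. By minimality, $\beta$ without its last letter can be sorted by fewer than $H$ swaps, all in one direction. Doing so and restoring the last letter gives a word $\beta'$ with at most three legs. For some integer $j_0$ with $|j_0|<H$, its displacement is that of $\beta$ plus $2j_0$, and
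$$A(\beta')=A(\beta)-j_0,\qquad B(\beta')=B(\beta)+j_0 .$$
Choose an integer $j$ with $|j|\le H$ and $|e+2j|\le1$. Since $-B(\beta)\le j\le A(\beta)$, the word $\beta''=\beta'[j-j_0]$ is defined. The pilot plays $\beta''$.

This word has at most seven legs. Its displacement is that of $\beta$ plus $2j$, and $\rho(\beta,\beta'')\le2H+4H=24M$. By (3), the shifts in any initial part of the block total at most $7M$ in absolute value.

During the block, the position error is therefore at most $8M+24M+7M=39M$, and the velocity error is at most $\sqrt{48M}$. At its end, the velocity is correct and the position error is at most $1+7M\le8M$. This restores the invariant.

For the part left at the end, the pilot plays a sorted rearrangement reached by fewer than $H$ swaps. It has $\rho\le8M$ and at most two legs, so the same bounds during play hold, and the final velocity is correct. Finally, $39M\tau^2\le80\delta$ and $\tau\sqrt{48M}\le10\sqrt\delta$. $\square$

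**Proof of the Tracking Lemma.** Divide time into *epochs* of length 1, the last possibly cut short. Since $1/\tau$ is an integer, each consists of whole steps. We maintain that the position error $e=x_k-q(k\tau)$ at the start of an epoch satisfies $|e|\le1500\tau$.

*The guide.* At the start of an epoch, let $b$ be the symmetric tent function on the coming unit interval that vanishes at both ends and has integral $-e$. Then $|b|\le3000\tau$ and $|\dot b|\le6000\tau\le\lambda$. Hence $F=\dot q+b$ is 1-Lipschitz, also across epoch boundaries.

Define a guide velocity $\bar v$ with $\bar v(0)=\dot q(0)$. During step $k$ it has slope $+1$ if $\bar v(k\tau)\le F(k\tau)$, and slope $-1$ otherwise. In the first case, $\bar v-F$ starts nonpositive and increases monotonically by at most $2\tau$. The second case is symmetric. By induction, $|\bar v-F|\le2\tau$ at all times. The guide's word of signs for an epoch is known at the start of that epoch.

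*Pieces.* Divide each epoch into *pieces*. A piece beginning at time $t_0$, with $r_0=r(t_0)$, has $\lceil r_0/(8\tau)\rceil$ steps unless the epoch ends first. Its length is at most $r_0/6$, so $r_0/2\le r\le3r_0/2$ throughout it. Its allowances are thus at most $\delta=2\tau r_0$, and $\delta\ge\tau^2$.

On each piece, the pilot applies the Reordering Lemma to the guide's word. The pilot's velocity then equals $\bar v$ at all piece boundaries.

*Position.* Over any initial part of a piece, the pilot's displacement differs from $\int\bar v$ by at most $160\tau r_0$. Every piece of an epoch but the last has length at least $r_0/8$, so the values $r_0$ in one epoch sum to at most 9. Hence, integrating from the start of the epoch,
$$\Big|x_k-q(k\tau)-\Big(e+\int^{k\tau}b\Big)\Big|\le1440\tau+2\tau .$$
The term $e+\int b$ lies between $0$ and $e$, and it vanishes at the end of a full epoch. This maintains the bound on $e$. It also bounds the position error by $3000\tau\le\lambda/16$ at every step.

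*Velocity.* Since $\tau\le2^{-20}r_0$,
$$|v_k-\dot q(k\tau)|\le10\sqrt{2\tau r_0}+3002\tau\le r_0/32\le r(k\tau)/16 .$$
Time $K\tau$ is a piece boundary, so the error there is at most $3002\tau\le\lambda/16$. $\square$

**Proof of the Safe Tube Lemma.** Write $\mu'$ and $r_i'$ for the values at $(x',v')$. For every $i$,
$$|v_i|\le|v_i'|+\tfrac1{16}(\mu'+|v'|-|v'_i|)\le|v'|+\mu'/16 .$$
For an index with $|v_i'|=|v'|$, we also have $|v_i|\ge|v'|-\mu'/16$. So $|v|$ is within $\mu'/16$ of $|v'|$, and by (2), $\mu(x,v)$ is within $\mu'/16$ of $\mu'$. It follows that $\tilde\mu(x,v)\ge\frac{15}{16}\lambda-\frac\tau2\ge2\tau$, and that
$$\tilde r_i(x,v)\le r_i'+\frac{\mu'}{16}+\frac{\mu'}{16}+\frac{r_i'}{16}+\frac\tau2\le\frac54r_i' .\qquad\square$$

**Proof of the Counting Lemma.** We first show that for $\rho,\theta>0$,
$$\operatorname{vol}\{x:\rho<D(x)\le\rho+\theta\}\le d\,l^d\,\theta/\rho.\tag{4}$$
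The set $\{D\le\rho+\theta\}$ arises from $\{D\le\rho\}$ by thickening by $\theta$ along each axis in turn. Each intermediate set is a union of cubes of side $2\rho$ and contains the $\rho$-neighborhood of the exterior of the workspace. It therefore leaves at most $l/(2\rho)$ gaps on any axis-parallel line. Thickening along that line shortens each gap by at most $2\theta$. Integrating over lines and summing over axes gives (4).

Now fix $\sigma$ and $(h_i)$, for which there are $O(\log^d\frac1\tau)$ choices. Let $h_j$ be the least of the $h_i$. Any accepted state with these values has $\tilde\mu<2h_j$, and $|v|-|v_i|<2h_i$ for all $i$. In particular $\big||v_i|-|v_j|\big|<2h_i$.

All velocities lie in a translate of $\tau\mathbb Z^d$. So once $v_j$ is chosen, each other $v_i$ has $O(h_i/\tau)$ possible values. Once $v$ is chosen, the cells correspond to disjoint boxes of positions, each of volume $\prod_i\tau h_i$ and diameter at most $\tau$. There are two cases, according to which term attains the minimum in $\tilde\mu$.

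*Case 1: $1-|v|<2h_j$.* Then $1-4h_j<|v_j|\le1$, so $v_j$ has $O(h_j/\tau)$ values. The boxes meet the workspace, so for each $v$ their total volume is $O(l^d)$. The number of cells is
$$O\Big(\prod_i\frac{h_i}\tau\cdot\frac{l^d}{\prod_i\tau h_i}\Big)=O(l^d\tau^{-2d}).$$

*Case 2: $2\tau\le\tilde D(x)-\rho<2h_j(1+c_1)$, where $\rho=(1-\epsilon)c_0+c_1|v|\ge c_0/2$.* On the box containing $x$, the function $D$ is within $3\tau/2$ of $\tilde D(x)$. So the box lies in the shell (4) with $\theta=3h_j(1+c_1)$, whose volume is $O(l^dh_j(1+c_1)/c_0)$. Here $v_j$ has $O(1/\tau)$ values. The number of cells is $O(l^d\tau^{-2d}(1+c_1)/c_0)$.

Summing over $\sigma$ and $(h_i)$ proves the lemma. $\square$

**Proof of Theorem 1.** The table costs $O(n(l/\tau)^d)$. At most $G+1$ states are enqueued, so the search costs $O(G\log G)$. Since $1/\tau=O(\kappa^2/\epsilon)$, this gives (1).

(a) Every state on the returned branch is accepted, and so has $\mu\ge3\tau/2$. During the following bang the speed stays below 1, and the position and velocity each change by at most $\tau$. By (2), $\mu>0$ throughout. This gives safety and the speed bound. The conditions on the end states follow from step 2 and from the choice of $z_0$, since $\lambda|\dot s|\le\lambda/(1-\lambda)\le\epsilon$.

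(b) Let $p$ be a safe solution of duration $T$, let $q$ be given by the Scaling Lemma, and put $K=\lfloor T/\tau\rfloor$. By (2), each function $t\mapsto r_i(q(t),\dot q(t))$ is 3-Lipschitz, and it takes values in $[\lambda,1]$. Give coordinate $i$ the pilot that the Tracking Lemma provides for $q_i$ and this function. A legal partial play can be completed with zero shifts, so the pilot's guarantees also hold during partial plays.

Consider the search with step 2 omitted. We claim that for each $k\le K$ it enqueues a state $z_k$, at depth at most $k$, whose coordinates result from $k$ legal steps of these $d$ games. This is true for $z_0$.

Suppose it is true up to $k<K$. By the Tracking and Safe Tube Lemmas, $z_k$ is accepted, and its widths $\tau h_i$ are at most the allowances for step $k$. Let $\sigma$ be the vector of the pilots' next choices.

The cell of $z_k$ under $\sigma$ is marked either by $z_k$ or by a state processed earlier. Call the marking state $z'$. It has the same velocity as $z_k$, and its depth is at most $k$. Let $z_{k+1}$ be its enqueued successor under $\sigma$. In game $i$, this is a step whose shift is the difference between the positions of $z'$ and $z_k$ in coordinate $i$. That is also the difference between their values of $I_i$.

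It remains to check (3). At each step, the values of $I_i$ before and after the shift lie in one half-open dyadic interval of length $\tau h_i$. Within a run, the bangs do not change $I_i$, so consecutive intervals intersect. Let $w$ be the greatest of their lengths. Each lies in a unique dyadic interval of length $w$, and intersecting ones lie in the same one. The shifts of the run therefore sum to less than $w$ in absolute value, and $w$ is at most the largest allowance in the run. This proves the claim.

The state $z_K$ is accepted. Its position is within $\lambda/16+\lambda l+\tau\le\epsilon c_0$ of $g$. Its velocity is within $\lambda/16+\lambda+\tau\le\epsilon$ of $\dot g$. So the actual search stops at $z_K$ or earlier, at depth at most $K$, and $K\tau\le T$. $\square$

### A.2 The Lower Bound

**Proof of Theorem 2.** Put $m=d-3$. Take a $k$-CNF formula with $\nu$ variables and no repeated clauses, padding short clauses by repeating literals. Implied constants may depend on $k$ and $d$.

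We use a *clock* coordinate $x_0$, *data* coordinates $x_1,\dots,x_m$, a *balance* coordinate $x_{m+1}$, and a *probe* coordinate $y$. Set $a_{max}=c_0=1$ and $c_1=0$.

*Barriers.* A *barrier* is an open polyhedron defined by two kinds of inequalities $\langle a,z\rangle<b$. Among its *main* inequalities, no coordinate occurs with both signs. Each *window* inequality bounds a single coordinate, with coefficient $\pm1$. The corresponding obstacle is obtained by replacing every inequality by $\langle a,z\rangle\le b-\|a\|_1$.

A trajectory that avoids a barrier keeps distance at least 1 from its obstacle. Conversely:

> $(*)$ No point of a relaxed trajectory satisfies all the main inequalities of a barrier with slack at least $2\epsilon\|a\|_1$ and all its window inequalities with slack at least 2.

Indeed, from such a point, move each coordinate by $1-2\epsilon$ against its sign in the main inequalities. The result lies in the obstacle, which contradicts safety.

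*Encoding.* Let $J$ be least with $mJ(J+1)\ge\nu$. By Bertrand's postulate, there are primes $p_j\in(2^j,2^{j+1})$ for $1\le j\le J$. Their product is $N=2^{\nu/(2m)+O(\sqrt\nu)}$.

Integers $\alpha_i,\beta_i$, for $1\le i\le m$, encode an assignment. Its variables are taken from the $j$ lowest bits of $\alpha_i\bmod p_j$ and of $(\alpha_i+\beta_i)\bmod p_j$. By the Chinese remainder theorem, every assignment arises from some $\alpha_i,\beta_i\in[0,N)$.

*Tests.* Let $\Delta$ be a large integer constant. *Slot* $j\ge1$ is the time $j\Delta$. A *test* consists of a slot, a data index $i$, a *lane* $e\in\{1,\dots,k\}$, and a set $R\subseteq\mathbb Z$. It is meant to check that $\alpha_i+j\beta_i\in R$.

First, give each $i$ two *calibration* tests in consecutive slots, with $e=1$ and $R=\mathbb Z$. Then schedule the clauses one after another, using increasing slots. Suppose the $e$th literal of a clause concerns $\alpha_i\bmod p$ or $(\alpha_i+\beta_i)\bmod p$. Give it the next slot congruent to $0$ or $1$ modulo $p$, respectively. Its lane is $e$, and $R$ is the set of integers whose residue modulo $p$ makes the literal true.

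Let $L$ be the time of the last test plus $\Delta$. Then $L=2^{O(\sqrt\nu)}$. Let $P$ and $V=v_{max}$ be sufficiently large constant multiples of $L$. Let $W$ be a sufficiently large constant multiple of $L^2$, and put $\eta=1/(100NL)$.

*The obstacles.* Write $S=x_1+\dots+x_{m+1}$. We use the following barriers.

1. Three barriers with main inequalities only:
$$\{x_0>0,\ S<0\},\quad\{x_0<\tfrac{VL}2,\ S>\tfrac{(m+1)L^2}8\},\quad\{x_0>VL,\ S<\tfrac{(m+1)L^2}2\}.$$

2. Barriers with window inequalities only. Two are $\{y<8\}$ and $\{y>10k+2\}$. For each clause, with first and last test times $t'$ and $t''$, and each $1\le e<k$, there is also a *wall*
$$\{|y-10e-5|<3,\ \ V(t'-1)<x_0<V(t''+1)\}.$$

3. For a test at time $t^*$, call the numbers in $(t^*)^2/2+R/N$ *permitted*. The test has a *ceiling*, with main inequality
$$W(y-10e)>2(x_0-Vt^*)+x_i .$$
It also has *teeth*, with main inequalities
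$$x_0>Vt^*,\qquad x_i>\zeta-\eta,\qquad W(y-10e)<\zeta+\eta .$$
There is one tooth for each $\zeta\in\eta\mathbb Z$ that is within $\eta$ of the workspace's range of $x_i$ and at distance at least $2\eta$ from every permitted number. The ceiling and teeth have the window $|x_0-Vt^*|<V$. Except in calibration tests, they also have the window $|y-10e|<7$.

*From an assignment to a solution.* Let time run from $-P$ to $L+P$, and put $T=L+2P$. Let $f$ vanish for $t\le0$, with $\ddot f=1$ on $[0,L]$ and $\ddot f=0$ afterwards. Let $\psi$ equal 1 on $[0,L]$ and vanish near $-P$ and $L+P$, with $\dot\psi=O(1/P)$ and $\ddot\psi=O(1/P^2)$. Given a satisfying assignment, encoded by $\alpha_i,\beta_i\in[0,N)$, set
$$x_0=Vt,\qquad x_i=f+\psi\cdot\frac{\alpha_i+\beta_it/\Delta}{N}\quad(1\le i\le m),\qquad S=(m+1)f .$$
The last equation defines $x_{m+1}$. The data and balance accelerations equal 1 on $[0,L]$ and are $O(1/P)$ elsewhere.

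The probe has a base value. This is 10 at both ends and during calibration. From two time units before a clause's first test until two after its last, it is $10e$, where the $e$th literal of the clause is true. For large $\Delta$, the base value can change between these periods with acceleration at most $\frac12$.

Around each test, add to the base value the term $\chi(t-t^*)\,(2(x_0-Vt^*)+x_i)/W$. Here $\chi$ is a fixed smooth function, equal to 1 on $[-1,1]$ and supported in $[-2,2]$. By the choice of $W$, this term and its first two derivatives are at most $\frac12$ in absolute value.

The resulting motion obeys the dynamics bounds. Its end states do not depend on the assignment, and we take them as the start and goal. We take a workspace of side $L^{O(1)}$ that contains every such motion with clearance 1.

The motion avoids the barriers in item 1 because $f$ is nondecreasing. It avoids those in item 2, and those of tests in other lanes, by the choice of the probe. For a test in its own lane, the ceiling's inequality is an equality throughout the time window.

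Suppose it entered a tooth of such a test at time $t$. Then $t>t^*$, $x_i(t)>\zeta-\eta$, and $2V(t-t^*)+x_i(t)<\zeta+\eta$. Hence $V(t-t^*)<\eta$ and $|x_i(t)-\zeta|<\eta$, which give $|x_i(t^*)-\zeta|<2\eta$. But $x_i(t^*)$ is permitted, a contradiction. So the motion is a safe solution of duration $T$.

*From a relaxed trajectory to an assignment.* Take a relaxed trajectory of duration at most $(1+\epsilon)T$, starting at time $-P$. Call a quantity *negligible* if it is bounded by $\epsilon L^{O(1)}$. We set $\epsilon=\eta L^{-C}$, with the constant $C$ so large that all negligible quantities below are less than $\eta/100$.

The clock must travel at least $VT-2\epsilon$ at speed at most $V$. Hence $x_0(t)-Vt$ is negligible at all times. Apply $(*)$ to the barriers in item 1 at times negligibly far from $0$, $L/2$ and $L$. Up to negligible errors, we obtain
$$S(0)\ge0,\qquad S(L/2)\le(m+1)L^2/8,\qquad S(L)\ge(m+1)L^2/2 .$$

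Each function $x_i(t)-t^2/2$, for $1\le i\le m+1$, is concave. By these inequalities, their midpoint excesses over their chords on $[0,L]$ have negligible sum. A concave function exceeds its chord by at most twice its midpoint excess. So on $[0,L]$, each $x_i(t)-t^2/2$ is negligibly far from an affine function $\ell_i(t)$.

Next apply $(*)$ to item 2. For each clause, there is a lane $e$ with $|y-10e|\le5$ throughout $[t'-\frac14,t''+\frac14]$. Call the clause's test in that lane *active*. Call all calibration tests active as well.

We claim that at an active test, $x_i(t^*)$ is within $3\eta$ of a permitted number. If not, a multiple $\zeta$ of $\eta$ nearest to $x_i(t^*)$ has a tooth. Consider the time $t^*+\eta/(10V)$. At that time $|x_i-\zeta|\le0.6\eta$, the difference $x_0-Vt^*$ is negligibly far from $0.1\eta$, and the window inequalities have slack at least 2. By $(*)$ for the ceiling,
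$$W(y-10e)\le\zeta+0.8\eta+\text{a negligible term}.$$
All three main inequalities of the tooth then have slack at least $\eta/20$, contradicting $(*)$. This proves the claim.

Thus, at an active test, $N\ell_i(t^*)$ is within $4N\eta=1/(25L)$ of an element of $R$. The two calibration slots of $i$ are consecutive. They therefore determine integers $\alpha_i,\beta_i$ such that the affine function $j\mapsto N\ell_i(j\Delta)-\alpha_i-j\beta_i$ has absolute value at most $1/(25L)$ at both. There are fewer than $L$ slots, so its absolute value is at most $3/25$ at every slot.

At each active test, the nearby element of $R$ must then equal $\alpha_i+j\beta_i$. So the assignment encoded by the $\alpha_i,\beta_i$ makes a literal of every clause true.

*Conclusion.* The formula is satisfiable if and only if an approximation algorithm returns a trajectory of duration at most $(1+\epsilon)T$. The instance has $L^{O(1)}/\eta$ inequalities, which is at most $1/\epsilon$ for large $C$. Also
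$$\kappa=2^{O(\sqrt\nu)},\qquad1/\epsilon=2^{\nu/(2m)+O(\sqrt\nu)},$$
and the instance can be built in time $2^{\nu/2+o(\nu)}$.

We may assume $\gamma\le1$. An algorithm running in time $\kappa^{O(1)}\epsilon^{-(2m-\gamma)}$ would then decide $k$-SAT in time $2^{(1-\gamma/(2m))\nu+o(\nu)}$ for every $k$. Since $2m=2d-6$, the theorem follows. $\square$

## B References

[BL] **Barraquand, J., and Latombe, J.-C.** *Nonholonomic Multibody Mobile Robots: Controllability and Motion Planning in the Presence of Obstacles,* Algorithmica 10 (1993).

[CR] **Canny, J., and Reif, J.** *New Lower Bound Techniques for Robot Motion Planning Problems,* FOCS (1987).

[CRR] **Canny, J., Rege, A., and Reif, J.** *An Exact Algorithm for Kinodynamic Planning in the Plane,* Discrete Comput. Geom. 6 (1991).

[DX1] **Donald, B., and Xavier, P.** *A Provably Good Approximation Algorithm for Optimal-Time Trajectory Planning,* Cornell University TR 88-947 (1988).

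[DX2] **Donald, B., and Xavier, P.** *Provably Good Approximation Algorithms for Optimal Kinodynamic Planning: Robots with Decoupled Dynamics Bounds,* Algorithmica 14, pp. 443–479 (1995).

[DX3] **Donald, B., and Xavier, P.** *Provably Good Approximation Algorithms for Optimal Kinodynamic Planning for Cartesian Robots and Open-Chain Manipulators,* Algorithmica 14 (1995).

[DXCR] **Donald, B., Xavier, P., Canny, J., and Reif, J.** *Kinodynamic Motion Planning,* J. ACM 40 (1993). Preliminary version: *On the Complexity of Kinodynamic Planning,* FOCS (1988).

[IP] **Impagliazzo, R., and Paturi, R.** *On the Complexity of k-SAT,* J. Comput. Syst. Sci. 62 (2001).

[K] **Kneser, M.** *Über den Rand von Parallelkörpern,* Math. Nachr. 5 (1951).

[LLB] **Li, Y., Littlefield, Z., and Bekris, K.** *Asymptotically Optimal Sampling-Based Kinodynamic Planning,* Int. J. Robotics Research 35 (2016); arXiv:1407.2896.

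[Meg] **Megiddo, N.** *Linear Programming in Linear Time When the Dimension Is Fixed,* J. ACM 31 (1984).

[MF] **Moncton, M., and Frew, E.** *Rapidly-Iterating Grid-Based Near-Optimal Kinodynamic Motion Planning,* arXiv:2609.22733 (2026).

[PF] **Paden, B., and Frazzoli, E.** *A Generalized Label Correcting Method for Optimal Kinodynamic Motion Planning,* arXiv:1607.06966 (2016).

[RT] **Reif, J., and Tate, S.** *Approximate Kinodynamic Planning Using $L_2$-norm Dynamic Bounds,* Comput. Math. Appl. 27 (1994).

[RW] **Reif, J., and Wang, H.** *Nonuniform Discretization for Kinodynamic Motion Planning and Its Applications,* SIAM J. Comput. 30 (2000).
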